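# The Price of a Fixed Centre in the k-step Spatial Sign Covariance Matrix at the Normal Model

Claude

*Autonomous unpublished manuscript*

**Abstract** The k-step Spatial Sign Covariance Matrix updates the scatter estimate $k$ times but never moves its centre, the $L_1$-median. We determine how far this can work for $n$ normal observations in a fixed dimension $p\ge2$. If $k/\log n\to\infty$, the estimator is asymptotically equivalent to Tyler's M-estimator with known centre, uniformly over covariance matrices with condition number at most $\kappa_n$, if and only if $\kappa_n=o(n\log^4n)$. At the threshold we obtain a non-normal limit. For $p\ge3$, odd $n$, and suitable covariance matrices with condition number of larger order than $n^2\log^2n$, no choice of $k$ gives a consistent second eigenvector. A single update of the centre, after the third step, keeps the maximal breakdown point for every finite $k$. For $k/\log n\to\infty$, it restores the equivalence uniformly over all covariance matrices.

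**Keywords** Breakdown point · Condition number · Principal components · Spatial median · Spatial signs

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from $N(\mu,\Sigma)$, in a fixed dimension $p\ge2$. For a positive definite matrix $A$, write $\|x\|_A=(x^\top Ax)^{1/2}$, and let $\kappa(A)$ be the ratio of its largest to its smallest eigenvalue. The Euclidean norm is $|x|$. The $L_1$-median $\hat\mu$ minimizes $\sum_i|X_i-m|$ over $m$. Starting from $\hat\Sigma_{-1}=I$, put

$$\hat\Sigma_k=\frac1n\sum_{i=1}^n\frac{(X_i-\hat\mu)(X_i-\hat\mu)^\top}{(X_i-\hat\mu)^\top\hat\Sigma_{k-1}^{-1}(X_i-\hat\mu)},\qquad k\ge0,\tag{1}$$

where an observation equal to the centre contributes zero. Then $\hat\Sigma_0$ is the Sign Covariance Matrix (SCM), and $\hat\Sigma_k$ is the k-step SCM of Croux, Dehon and Yadine (2010). The limit $\hat\Sigma_\infty$ of the rescaled iterates is the M-estimator of Tyler (1987), centred at $\hat\mu$.

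Croux et al (2010) showed that every finite $k$ gives a breakdown point of 50%. They also found that a few steps bring the bivariate eigenvector efficiency close to Tyler's value $p/(p+2)$, unless $\Sigma$ is extremely ill-conditioned. This suggests that further steps can make up for any amount of ill-conditioning. In their conclusion, they state without proof that updating the centre would change neither the efficiency nor the breakdown point.

For a fixed normal distribution, estimating the centre indeed has no first-order effect. Tyler (1987) proves this for $k=\infty$, and Dürre, Vogel and Tyler (2014) for $k=0$. Also for fixed $\Sigma$, the SCM is known to be inefficient far from sphericity (Magyar and Tyler 2014), as is the $L_1$-median (Brown 1983, Magyar and Tyler 2011). Franks and Moitra (2020) and Lau and Ramachandran (2025) give finite-sample guarantees for Tyler's estimator and its iteration, but with a known centre. None of these results says whether the iteration overcomes a Euclidean centre uniformly in $\Sigma$.

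We show that it does not, and we locate the point of failure. For long iterations, meaning $k/\log n\to\infty$, the centre is negligible exactly up to condition numbers of order $n\log^4n$. For $p\ge3$ and odd $n$, we then construct normal models at which all the estimators $\hat\Sigma_0,\hat\Sigma_1,\dots,\hat\Sigma_\infty$ fail together.

The remedy is to recompute the $L_1$-median in an estimated metric, an idea due to Chakraborty, Chaudhuri and Oja (1998) and Hettmansperger and Randles (2002). Their estimators are affine equivariant, which makes uniformity in $\Sigma$ automatic. We prove that a single update, in the metric of the non-equivariant $\hat\Sigma_3$, is already enough for long iterations.

Section 2 defines the updated estimator and gives its breakdown point. Section 3 treats efficiency, Section 4 gives the lower bound for all $k$, and Section 5 concludes. The proofs are in the Appendix.

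## 2 Breakdown point

Define the updated centre as

$$\tilde\mu=\operatorname*{argmin}_m\sum_{i=1}^n\|X_i-m\|_{\hat\Sigma_3^{-1}} .$$

Set $\tilde\Sigma_3=\hat\Sigma_3$. For $k>3$, define $\tilde\Sigma_k$ from $\tilde\Sigma_{k-1}$ by (1), with $\tilde\mu$ in place of $\hat\mu$. The only extra cost is one $L_1$-median of linearly transformed data.

The breakdown point $\varepsilon^*$ of a scatter estimator is the smallest fraction of observations whose replacement can send an eigenvalue to zero or infinity.

**Proposition 1** *Suppose that no hyperplane contains $\lfloor n/2\rfloor+1$ points of the sample $X$. Then $\varepsilon^*(\tilde\Sigma_k,X)=\lfloor(n+1)/2\rfloor/n$ for every finite $k\ge3$. The centre $\tilde\mu$ stays bounded if fewer than $\lfloor(n+1)/2\rfloor$ points are replaced.*

So the update leaves the breakdown point unchanged, as Croux et al (2010) anticipated.

## 3 Asymptotic efficiencies

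### 3.1 Standardized form

Write $X_i=\mu+\Sigma^{1/2}Z_i$, and let $Z$ be a generic $N(0,I)$ vector. Define

$$m(A)=\operatorname*{argmin}_s\sum_i\|Z_i-s\|_A,\qquad \Phi_{n,s}(V)=\frac1n\sum_i\frac{(Z_i-s)(Z_i-s)^\top}{(Z_i-s)^\top V^{-1}(Z_i-s)},$$

and let $\Phi_s(V)=E\,\Phi_{n,s}(V)$. The standardized error of the $L_1$-median is
$$t=\Sigma^{-1/2}(\hat\mu-\mu)=m(\Sigma).$$
The matrices $V_k=\Sigma^{-1/2}\hat\Sigma_k\Sigma^{-1/2}$ satisfy $V_k=\Phi_{n,t}(V_{k-1})$, with $V_{-1}=\Sigma^{-1}$. The standardized error of $\tilde\mu$ is $m(V_3^{-1})$.

We compare shapes by Hilbert's projective distance
$$d(V,W)=\log\kappa(W^{-1/2}VW^{-1/2}).$$
It ignores scalar factors and does not change under a common linear transformation. The maps $\Phi_{n,s}$ and $\Phi_s$ are homogeneous of degree one and preserve the positive semidefinite order $\preceq$. Hence they do not increase $d$.

Our benchmark is Tyler's estimator $\hat T$ about the true centre $\mu$. Its standardized version, scaled to trace $p$, equals $I+n^{-1/2}G_n+o_P(n^{-1/2})$, where

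$$G_n=\sqrt n\,(p+2)\{\Phi_{n,0}(I)-I/p\}.$$

The matrix $G_n$ converges in distribution to a centred normal matrix $G$, whose off-diagonal entries have variance $(p+2)/p$.

### 3.2 Calculus

The next lemma describes the effect of a misplaced centre on one step. Let $e_1,\dots,e_p$ be the standard basis.

**Lemma 1** *(a) As $s\to0$,*
$$\Phi_s(I)=\frac Ip+\frac{ss^\top-|s|^2I/p}{p+2}+O(|s|^4).$$

*(b) Let $p\ge3$ and $s=\rho e$, where $e$ is a unit vector orthogonal to $e_1$. Suppose that*
$$U=u_1e_1e_1^\top+u_2ee^\top+u_3(I-e_1e_1^\top-ee^\top),\qquad u_1>0,\quad u_2\ge u_3>0.\tag{2}$$
*Then $\Phi_s(U)$ has the same form, and its coefficients satisfy $u_2'/u_3'\ge1+\rho^2/3$.*

Part (b) can be iterated, so the bias it describes is present after any number of steps.

### 3.3 Efficiency with a fixed centre

The unfavourable models have one dominant eigenvalue. Fix $D=\operatorname{diag}(\delta_2,\dots,\delta_p)$ with $\delta_2\ge\dots\ge\delta_p>0$, and put

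$$\Sigma_\gamma=\operatorname{diag}(1,\gamma\delta_2,\dots,\gamma\delta_p),\qquad \omega_j=\pi\sqrt{2\pi}\;E\Big[Z_j^2\Big(\sum_{l\ge2}\delta_lZ_l^2\Big)^{-1/2}\Big].$$

Here $Z_j$ is the $j$th coordinate of $Z$. For $p=2$ and $\delta_2=1$, one has $\omega_2=2\pi$.

**Proposition 2** *Let $k_n/\log n\to\infty$, where $k_n=\infty$ is allowed.*

*(a) Let $\kappa_n\ge1$. Then*
$$\sup_{\Sigma:\ \kappa(\Sigma)\le\kappa_n}P\{\sqrt n\,d(\hat\Sigma_{k_n},\hat T)>\varepsilon\}\to0\quad\text{for all }\varepsilon>0$$
*if and only if $\kappa_n=o(n\log^4n)$.*

*(b) Let $\Sigma=\Sigma_{\gamma_n}$, with $1/\gamma_n\sim\beta n\log^4n$ and $0<\beta<\infty$. Let $\hat V$ be $V_{k_n}$ scaled to trace $p$. Then*
$$\sqrt n(\hat V-I)\ \xrightarrow{d}\ G+\sqrt\beta\,\big(\xi\xi^\top-|\xi|^2I/p\big).$$
*Here $\xi_1=0$, and the $\xi_j\sim N(0,\omega_j)$, $j\ge2$, are independent of each other and of $G$.*

To see what (b) means for principal components, let $p\ge3$ and let the $\delta_j$ be distinct. Up to scale, $\hat\Sigma_{k_n}^{-1}=\Lambda^{1/2}\hat V^{-1}\Lambda^{1/2}$, with $\Lambda=\operatorname{diag}(\gamma_n,1/\delta_2,\dots,1/\delta_p)$. The eigenvalues of $\Lambda$ stay apart, so first-order perturbation theory applies. For distinct $j,l\ge2$, the $l$th coordinate of the $j$th eigenvector is

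$$\frac{\sqrt{\delta_j\delta_l}}{\delta_j-\delta_l}\,\hat V_{jl}+O_P(1/n).$$

The same formula holds for the sample covariance matrix, for which $\sqrt n\,\hat V_{jl}$ has limiting variance one. The ratio of the variances of the two limit distributions is

$$\mathrm{Eff}_{jl}(\beta)=\Big(\frac{p+2}{p}+\beta\,\omega_j\omega_l\Big)^{-1}.\tag{3}$$

This decreases from Tyler's efficiency to zero as $\beta$ grows. The entries $(1,j)$, $j\geq2$, of the limit in (b) are unaffected. For $p=2$, the loss at the threshold therefore shows only in the ratio of the eigenvalues.

### 3.4 Efficiency with an updated centre

**Proposition 3** *Let $k_n/\log n\to\infty$. Then, for every $\varepsilon>0$,*
$$\sup_\Sigma P\{\sqrt n\,d(\tilde\Sigma_{k_n},\hat T)>\varepsilon\}\to0,$$
*where the supremum is over all positive definite matrices.*

In the setting of (3), the update thus raises the efficiency back to $p/(p+2)$. With a finite $k_n$, for instance $\lceil\log^2n\rceil$, Propositions 1 and 3 hold together.

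## 4 A lower bound for every k

Proposition 2 leaves open whether stopping early could help. The following example rules this out, even if $k$ is chosen with knowledge of both the data and $\Sigma$. Let $\hat v_k$ be a unit eigenvector for the second largest eigenvalue of $\hat\Sigma_k$.

**Proposition 4** *Let $p\ge3$ and $\Sigma=\Sigma_{\gamma_n}$, with $\gamma_nn^2\log^2n\to0$. For every unit vector $w$ orthogonal to $e_1$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty,\ n\text{ odd}}P\big\{|\hat v_k^\top w|\ge1-\varepsilon\ \text{ for all }k=0,1,\dots,\infty\big\}>0 .$$

If the $\delta_j$ are distinct, the true second eigenvector is $e_2$, and the sample covariance matrix estimates it at the rate $n^{-1/2}$. By contrast, with probability bounded away from zero, all k-step estimators point near any prescribed $w\perp e_1$. Taking $w=(e_2+e_3)/\sqrt2$ shows that re-estimating the eigenvalues and relabelling the eigenvectors cannot repair this.

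The reason is that the $L_1$-median coincides with the observation whose first coordinate is the sample median. The remaining coordinates of that observation are a single normal draw, however large $n$ is.

## 5 Conclusion

At the normal model, the number of steps is not the only limit on the efficiency of the k-step SCM. For long iterations, the fixed centre imposes a second limit at condition number $n\log^4n$, and one update removes it.

The extra term in Proposition 2(b) is not peculiar to spatial signs. The second moment matrix about $\hat\mu$ exceeds the sample covariance matrix by $(\bar X-\hat\mu)(\bar X-\hat\mu)^\top$, which produces the same term.

Several questions remain. We have kept $p$ fixed and treated only normal data. Proposition 4 is proved for odd $n$ only. We do not claim that the third step is the earliest at which the update can be made. Finally, Proposition 1 concerns the breakdown point, and gives no bound on the contamination bias that is uniform in $k$.

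## Appendix

**Conventions.** The matrix $\Sigma$ may depend on $n$; a statement proved for every sequence holds uniformly. By equivariance, we take $\Sigma=\operatorname{diag}(a_1,\dots,a_p)$ with $1=a_1\ge\dots\ge a_p$. The last $p-1$ coordinates of $z$ are written $z_\perp$. We use $P_n$ for the empirical distribution of the $Z_i$, $P$ also for their law, and $\phi$ for the standard normal density. The symbols $\tilde O$ and $\tilde O_P$ hide a fixed power of $\log n$. The constants $c,C>0$ may change from line to line.

We use the following maximal inequality. If a VC-subgraph class of bounded index satisfies $|f|\le b$ and $Pf^2\le\sigma^2$, then

$$\sup_f|(P_n-P)f|=O_P\big(\sigma\sqrt{\log n/n}+b\log n/n\big).\tag{4}$$

This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), applied with $\max(\sigma,b/\sqrt n)$. All classes below lie in fixed semialgebraic families, so their indices depend only on $p$ (Goldberg and Jerrum 1995). Random parameters are handled by taking the supremum over a deterministic set that contains them with probability tending to one.

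The direction $u$ of $Z-s$ has a density on the sphere that is positive and smooth in $(u,s)$. For $|s|,|s'|\le K$, it follows that

$$c\,\Phi_0(V)\preceq\Phi_s(V),\qquad d(\Phi_s(V),\Phi_{s'}(V))\le C|s-s'|,\tag{5}$$

with constants depending only on $p$ and $K$. Now let $A$ have largest eigenvalue one, with unit eigenvector $e$, and let $\kappa(A)\le\kappa$. For $y$ with direction $u$,

$$1\le|y|^2/\|y\|_A^2\le\min\{\kappa,(e^\top u)^{-2}\}.\tag{6}$$

For $y=Z-s$ with $|s|\le K$, we have $P(|e^\top u|\le x)\le Cx$. Hence

$$cI\preceq\Phi_s(A^{-1}),\qquad\operatorname{tr}\Phi_s(A^{-1})\le C\sqrt\kappa .\tag{7}$$

In particular, $\kappa(\Phi_s(V))\le C\kappa(V)^{1/2}$ and $V\preceq C\kappa(V)\Phi_s(V)$ for all $V$.

Finally, put $g(y)=y/\|y\|_A$ and $g(0)=0$. The optimality condition for $m(A)$ is

$$\Big\|\sum_ig(Z_i-m(A))\Big\|_A\le1,\tag{8}$$

and the sum vanishes if $m(A)$ is not an observation. The point $m(A)$ lies in the convex hull of the $Z_i$. Choose $R=O(\sqrt{\log n})$ such that $P(|Z|>R)\le n^{-2}$. With probability tending to one, all $Z_i$ and all $m(A)$ have length at most $R$.

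**Proof of Proposition 1.** Replace $r<\lfloor(n+1)/2\rfloor$ points. In any norm, let $M$ bound the original points. Moving the centre from $0$ to $s$ raises the sum of distances by at least
$$(n-r)(\|s\|-2M)-r\|s\|\ge\|s\|-2nM.$$
So the minimizer has norm at most $2nM$, as in Lopuhaä and Rousseeuw (1991). It is therefore bounded whenever the metric has a bounded condition number.

Consider one step from $W$ about a bounded centre. The result is $\preceq W$, because each summand is. The original points that remain number at least $\lfloor n/2\rfloor+1$, so they do not lie in a hyperplane. Their contribution is $\succeq c\lambda_{\min}(W)I$, with $c$ independent of the replacements. By induction, $\hat\mu$, $\hat\Sigma_3$, $\tilde\mu$ and $\tilde\Sigma_k$ do not break down.

Conversely, $\tilde\Sigma_k\preceq\hat\Sigma_0\preceq I$. By Proposition 1 of Croux et al (2010), $\lfloor(n+1)/2\rfloor$ replacements can send the smallest eigenvalue of $\hat\Sigma_0$ to zero. □

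**Proof of Lemma 1.** (a) With $u=Z/|Z|$, a change of measure and symmetry give
$$\Phi_s(I)=e^{-|s|^2/2}E[uu^\top\cosh(s^\top Z)].$$
Expand, and use $E[uu^\top(s^\top Z)^2]=(|s|^2I+2ss^\top)/(p+2)$.

(b) We use a one-dimensional integral representation, like that of Dürre, Tyler and Vogel (2016) for the centred SCM. Rotate so that $e=e_2$. Symmetry shows that $\Phi_s(U)$ is diagonal, with its last $p-2$ entries equal.

Put $Y=Z-s$ and $Q=Y^\top U^{-1}Y$. Then $1/Q=\frac12\int_0^\infty e^{-xQ/2}dx$. Let $L(x)=Ee^{-xQ/2}$ and $b_j(x)=(1+x/u_j)^{-1}$. Normal integration gives

$$\frac{u_2'}{u_3'}=\frac{\int L\,(b_2+\rho^2b_2^2)\,dx}{\int L\,b_3\,dx}\ge1+\rho^2\,\frac{\int L\,b_3^2\,dx}{\int L\,b_3\,dx},$$

since $b_2\ge b_3$. By independence of the coordinates, $L$ is $b_3^{1/2}$ times a decreasing function. Apply Chebyshev's inequality for two decreasing functions, under the density proportional to $b_3^{3/2}$. It bounds the last ratio below by $\int b_3^{5/2}\big/\int b_3^{3/2}=1/3$. □

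The next two lemmas control the iteration for a given centre. Superscripts denote iterates.

**Lemma 2** *Fix $K$, and let $N=\lceil\log n\rceil$. There are $C$ and $\theta<1$ such that, with probability tending to one, the following hold for all $|s|,|s'|\le K$ with $|s-s'|\le n^{-1/4}$.*

*(a) If $V\preceq n^{3/4}\Phi_s(V)$, then $d(\Phi_{n,s}(V),\Phi_{s'}(V))\le n^{-1/9}$.*

*(b) If $\kappa(V)\le n^{2/3}$, then $d(\Phi_{n,s}^k(V),\Phi_{s'}^k(V))\le n^{-1/10}$ for all $k$.*

*(c) The map $\Phi_{n,s}$ has a fixed shape $T_{n,s}$, with $d(T_{n,s},I)\le C\,d(\Phi_{n,s}(I),I)$. If $\kappa(V)\le n^{2/3}$ and $k\ge N$, then $d(\Phi_{n,s}^k(V),T_{n,s})\le C\theta^{k-N}$.*

**Proof.** For $v\ne0$ and $y=z-s$, consider the function
$$z\mapsto\frac{(v^\top y)^2}{(y^\top V^{-1}y)\;v^\top\Phi_s(V)v}.$$
It has mean one. Under the assumption in (a), it lies in $[0,n^{3/4}]$, by the Cauchy–Schwarz inequality. By (4), its empirical mean is $1+\tilde O_P(n^{-1/8})$, uniformly in $v$, $s$ and $V$. Together with (5), this proves (a).

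By (7), part (a) applies whenever $\kappa(V)\le n^{2/3}$. On that set, both $\Phi_{n,s}$ and $\Phi_{s'}$ turn a condition number $\kappa$ into one of at most $C\sqrt\kappa$. So both orbits stay in that set. After $N$ steps, they lie in an invariant set $\mathcal B=\{V:\kappa(V)\le C_1\}$, for a constant $C_1$.

We show that both maps are contractions on $\mathcal B$, by a Birkhoff-type argument. Let $\Phi$ be either map. Take $V,W\in\mathcal B$, scaled so that $V\preceq W\preceq e^\Delta V$ with $\Delta=d(V,W)$. Then

$$\frac{v^\top\Phi(W)v}{v^\top\Phi(V)v}=\int\frac{y^\top V^{-1}y}{y^\top W^{-1}y}\,dQ_v .$$

Here $Q_v$ is the empirical or population law of $y$, reweighted proportionally to $(v^\top y)^2/(y^\top V^{-1}y)$. The integrand lies in $[1,e^\Delta]$.

For unit vectors $v,v'$, the laws $Q_v$ and $Q_{v'}$ share a mass of at least $C_1^{-1}$ times the mean of $\min\{(v^\top u)^2,(v'^\top u)^2\}$. This is at least some $c\in(0,1)$, uniformly. For the empirical law, this follows from (4). Hence

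$$d(\Phi(V),\Phi(W))\le\log\{c+(1-c)e^\Delta\}\le\theta\Delta$$

for some $\theta<1$. The last step holds because the middle term is convex in $\Delta$, vanishes at zero, and is smaller than $\Delta$ at the diameter of $\mathcal B$.

Banach's fixed point theorem gives (c). In (b), each step adds at most $n^{-1/9}$ to the distance. After $N$ steps, the previous distance is also multiplied by $\theta$. The total is at most $n^{-1/9}\{N+1/(1-\theta)\}$. □

The shape $T_{n,0}$ is the standardized version of $\hat T$.

**Lemma 3** *Let $s=o_P(1)$, possibly depending on the data, and scale $T_{n,s}$ to trace $p$. Then*
$$T_{n,s}=I+n^{-1/2}G_n+ss^\top-|s|^2I/p+o_P(n^{-1/2}+|s|^2).$$
*In particular, $d(T_{n,s},T_{n,0})=|s|^2+o_P(n^{-1/2}+|s|^2)$.*

**Proof.** Let $u$ be the direction of $z-s$. The entries of $uu^\top$ form a bounded VC class, which is $L_2$-continuous at $s=0$. Asymptotic equicontinuity and Lemma 1(a) give

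$$B:=\Phi_{n,s}(I)-\frac Ip=\frac{n^{-1/2}G_n+ss^\top-|s|^2I/p}{p+2}+o_P(n^{-1/2}+|s|^2).$$

By Lemma 2(c), the trace-free matrix $H=T_{n,s}-I$ is $O_P(n^{-1/2}+|s|^2)$. A Taylor expansion and the uniform law of large numbers yield

$$\Phi_{n,s}(I+H)=\frac Ip+B+P_n[uu^\top(u^\top Hu)]+O(|H|^2)=\frac Ip+B+\frac{2H}{p(p+2)}+o_P(|H|).$$

The left side equals $\lambda(I+H)$ for some $\lambda$. Multiplying by $(I+H)^{-1}$ and taking traces gives $p\lambda\in\{1,1-1/n\}$. Therefore $H=(p+2)B+o_P(|H|)+O(1/n)$. □

**Lemma 4** *For every sequence of covariance matrices, $\kappa(V_3)=\tilde O_P(\sqrt n)$.*

**Proof.** Put $Y_i=Z_i-t$. With probability tending to one, $|Y_i|\le2R$ for all $i$, and the sample covariance matrix of the $Z_i$ is $\succeq I/2$. For every $A$ with largest eigenvalue one, this gives

$$\Phi_{n,t}(A^{-1})\succeq I/(8R^2).\tag{9}$$

By (4), every slab of width $2/n$ contains $O_P(\log n)$ observations, uniformly. So every slab of width $2x$ contains a fraction $\tilde O_P(x+1/n)$ of them. With $\kappa=\kappa(A)$, inequality (6) gives

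$$\operatorname{tr}\Phi_{n,t}(A^{-1})\le\int_0^\kappa P_n\{|e^\top(z-t)|\le2R/\sqrt x\}\,dx=\tilde O_P(1)\,(\sqrt\kappa+\kappa/n),$$

uniformly in $A$. Together with (9),

$$\kappa(V_k)\le\tilde O_P(1)\{\kappa(V_{k-1})^{1/2}+\kappa(V_{k-1})/n\}.\tag{10}$$

It remains to bound $\kappa(V_0)$, so take $A=\Sigma$. With probability tending to one, the first coordinates $Z_{i1}$ are at least $1/(n^2\log n)$ apart. Let $i_0$ minimize $|Y_{i1}|$. Then
$$\sum_{i\ne i_0}|g(Y_i)|\le2R\sum_{i\ne i_0}|Y_{i1}|^{-1}=\tilde O(n^2).$$
If $t$ is an observation, then $g(Y_{i_0})=0$. Otherwise $g(Y_{i_0})=-\sum_{i\ne i_0}g(Y_i)$, by (8). In both cases, $\operatorname{tr}V_0=n^{-1}\sum_i|g(Y_i)|^2=\tilde O(n^3)$.

By (9), $\kappa(V_0)=\tilde O_P(n^3)$. Three applications of (10) give the orders $n^2$, $n$ and $\sqrt n$. □

We next give two bounds on the $L_1$-median. The first is uniform over the metric, and the second has the correct logarithmic factor.

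**Lemma 5** *Let $\kappa\le n^{3/2}$ and $1/\kappa\le a\le1$. Uniformly over all $A$ with $\lambda_1(A)=1$, $\lambda_2(A)\ge a$ and $\lambda_p(A)\ge1/\kappa$,*
$$|m(A)|=\tilde O_P(a^{-1/4}n^{-1/2}+\sqrt\kappa/n).$$

**Proof.** Let $|s|\le R$. We have $|g|\le\sqrt\kappa$. Using the first two eigenvectors of $A$, we also have $P(\|Z-s\|_A^2\le x)\le x/(2\sqrt a)$. Thus

$$E|g(Z-s)|^2\le\kappa n^{-2}+E\min\{\kappa,4R^2/\|Z-s\|_A^2\}=\tilde O(a^{-1/2}).$$

By (4) and (8), the value of $|Pg(\cdot-s)|$ at $s=m(A)$ has the order stated in the lemma. On the other hand,

$$-s^\top Eg(Z-s)=e^{-|s|^2/2}E\frac{(s^\top Z)\sinh(s^\top Z)}{\|Z\|_A}.$$

Replacing $\|Z\|_A$ by $|Z|$ decreases the right side. It then becomes $|s|\psi'(|s|)$, where $\psi(r)=E|Z-re_1|$. The function $\psi$ is even and convex, with $\psi''(0)>0$. Hence $|Eg(Z-s)|\ge c\min(|s|,1)$, and the claim follows. □

**Lemma 6** *Let $\kappa=\kappa(\Sigma)=O(n\log^4n)$ and $a_2<n^{-3/4}$. Then*
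$$|t|^2=O_P\big(\sqrt\kappa/(n\log^2n)\big)+\tilde O_P(n^{-5/8}).$$
*In the setting of Proposition 2(b), $(G_n,n^{1/4}t)\xrightarrow{d}(G,\beta^{1/4}\xi)$.*

**Proof.** Take $A=\Sigma$, write $\|\cdot\|=\|\cdot\|_\Sigma$, and put $h_j=E[Z_j^2/\|Z\|]$. For $|s|\le1$, symmetry in each coordinate gives

$$Eg_j(Z-s)=-e^{-|s|^2/2}E\frac{Z_j\sinh(s_jZ_j)\prod_{l\ne j}\cosh(s_lZ_l)}{\|Z\|}=-s_jh_j\{1+O(|s|^2)\}.\tag{11}$$

The error term is uniform in $\Sigma$, because $|Z|$ and $Z/|Z|$ are independent. Clearly $h_1\ge c$. Uniformly in $\eta>0$,
$$\int\phi(x)(x^2+\eta^2)^{-1/2}dx=2\phi(0)\log^+(1/\eta)+O(1).$$
Hence $h_j\ge c\log n$ for $j\ge2$. In the setting of Proposition 2(b), $h_j\sim\phi(0)\log n$.

*The first coordinate.* Lemma 5 gives $|t|=\tilde O_P(n^{-1/4})$. Since $|g_1|\le1$, relations (4), (8) and (11) give $t_1=\tilde O_P(n^{-1/2})$. Therefore $\|t\|=\tilde O_P(n^{-1/2})$.

The difference $|g_1(z-s)-g_1(z)|$ is at most $2\min(1,\|s\|/|z_1|)$, so its second moment is $O(\|s\|)$. Applying (4), (8) and (11) again yields the Bahadur-type representation

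$$t_1=\tau+\tilde O_P(n^{-3/4}),\qquad\tau=P_ng_1/h_1 .$$

Put $t^0=\tau e_1$. Then $|t-t^0|=\tilde O_P(n^{-1/4})$ and $\|t-t^0\|=\tilde O_P(n^{-5/8})$.

*The other coordinates.* Let $s,s'$ be deterministic points of the unit ball, with $|s-s'|=\tilde O(n^{-1/4})$ and $\|s-s'\|=\tilde O(n^{-5/8})$. If $|z-s'|\ge n^{-1/16}$, then $\|z-s'\|\ge n^{-1/16}\kappa^{-1/2}$, and so
$$|g(z-s)-g(z-s')|\le\tilde O(n^{-1/16})\,|g(z-s')|.$$
On the remaining ball, polar coordinates and (6) bound the second moments of both terms by $C\sqrt\kappa\,n^{-p/16}$. With (7), this gives
$$E|g(Z-s)-g(Z-s')|^2=\tilde O(\sqrt\kappa\,n^{-1/8})=\tilde O(n^{3/8}).$$

By (4), $(P_n-P)\{g(\cdot-t)-g(\cdot-t^0)\}=\tilde O_P(n^{-5/16})$. Combining this with (8) and (11), for $j\ge2$ we obtain

$$t_jh_j\{1+o_P(1)\}=S_j+\tilde O_P(n^{-5/16}),\qquad S=\frac1n\sum_i\frac{Z_{i\perp}}{\|Z_i-t^0\|}.\tag{12}$$

*Conditioning.* Let $\mathcal G$ be generated by all $Z_{i1}$ and $Z_{i\perp}Z_{i\perp}^\top$. Both $\tau$ and the denominators in $S$ are $\mathcal G$-measurable. Given $\mathcal G$, the vectors $Z_{i\perp}$ are fixed up to independent symmetric signs. Apply (4) with $b=\kappa$ and $\sigma^2=C\kappa^{3/2}$ to get

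$$n\operatorname{Cov}(S\mid\mathcal G)=E\frac{Z_\perp Z_\perp^\top}{\|Z-xe_1\|^2}\bigg|_{x=\tau}+o_P(\sqrt\kappa).\tag{13}$$

This is $O_P(\sqrt\kappa)$ by (7). The first assertion now follows from (12).

For $\Sigma=\Sigma_{\gamma_n}$, put $q=Z_\perp^\top DZ_\perp$. Integrating over $Z_1$ and using dominated convergence, $\sqrt{\gamma_n}$ times (13) converges in probability to the diagonal matrix with entries $\pi\phi(0)E[Z_j^2q^{-1/2}]$. The summands of $\sqrt n\,\gamma_n^{1/4}S$ are uniformly $O(\kappa^{1/4}n^{-1/2})$, so the conditional central limit theorem applies.

The entries $(1,j)$ of $G_n$, $j\ge2$, are sums over the same signs. Their conditional covariance with $\sqrt n\,\gamma_n^{1/4}S$ is at most $C\gamma_n^{1/4}P_n|g(\cdot-t^0)|$. By (4) and (6), this is $\tilde O_P(\gamma_n^{1/4})$. The remaining entries of $G_n$, apart from the transposes of these, are $\mathcal G$-measurable. Thus the limit of $\sqrt n\,\gamma_n^{1/4}S$ is independent of $G$.

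By (12), the limiting variance of $n^{1/4}t_j$ is

$$\lim\frac{\pi E[Z_j^2q^{-1/2}]}{\phi(0)\sqrt{n\gamma_n}\,\log^2n}=\sqrt\beta\,\omega_j .$$

Finally, $n^{1/4}t_1\to0$ in probability. □

**Proof of Proposition 2.** Suppose that $t=o_P(1)$. By Lemmas 4 and 2(c), $d(V_{k_n},T_{n,t})=o_P(1/n)$. So Lemma 3 applies to $V_{k_n}$, and in particular

$$\sqrt n\,d(\hat\Sigma_{k_n},\hat T)=\sqrt n|t|^2+o_P(1+\sqrt n|t|^2).\tag{14}$$

Part (b) follows from Lemmas 3 and 6.

For (a), first let $\kappa(\Sigma)=o(n\log^4n)$. Along those $n$ with $a_2\ge n^{-3/4}$, Lemma 5 gives $|t|^2=\tilde O_P(n^{-5/8})$. Along the others, Lemma 6 gives $|t|^2=o_P(n^{-1/2})$. In both cases (14) tends to zero in probability.

Conversely, suppose that $\kappa_n\ge\beta n\log^4n$ along a subsequence, for some $\beta>0$. Take $D=I$ and $1/\gamma_n=\beta n\log^4n$. Then (14) converges in distribution to $\sqrt\beta|\xi|^2$, which is almost surely positive. □

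**Proof of Proposition 3.** By Lemma 4, $\kappa(V_3)=\tilde O_P(\sqrt n)$. Lemma 5 is uniform over the metric, so it applies to the random matrix $V_3^{-1}$, rescaled, with $a=1/\kappa$. It gives $|\tilde t|=\tilde O_P(n^{-3/8})$ for $\tilde t=m(V_3^{-1})$.

The standardized version of $\tilde\Sigma_{k_n}$ is $\Phi_{n,\tilde t}^{k_n-3}(V_3)$. By Lemmas 2(c) and 3, its distance to $T_{n,0}$ is $o_P(n^{-1/2})$. No restriction on the sequence of covariance matrices was used. □

**Proof of Proposition 4.** *The centre.* Let $Z_{j1}$ be the median of the first coordinates, and put $Y_i=Z_i-Z_j$. Given $Z_{j1}$, the other first coordinates form two independent samples from truncated normal laws. If $|Z_{j1}|\le1$, the densities of the $|Y_{i1}|$ are bounded above, and bounded below on $(0,1)$, by absolute constants.

Hence $n$ times each of the $p-1$ smallest values of $|Y_{i1}|$, $i\ne j$, is bounded away from zero and infinity in probability. Truncating at a small multiple of $1/n$ and taking expectations also gives

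$$\sum_{i\ne j}|Y_{i1}|^{-1}=O_P(n\log n),\qquad\sum_{i\ne j}Y_{i1}^{-2}=O_P(n^2).\tag{15}$$

All the $Z_{i\perp}$, including $Z_{j\perp}$, are independent standard normal vectors, independent of the first coordinates. Thus

$$\sum_{i\ne j}\gamma_nY_{i\perp}^\top DY_{i\perp}/Y_{i1}^2=o_P(1),\qquad\sqrt{\gamma_n}\sum_{i\ne j}|Y_{i\perp}|/|Y_{i1}|=o_P(1).\tag{16}$$

Since $n$ is odd, the signs of the $Y_{i1}$ sum to zero. With $A=\Sigma$, (16) therefore gives $\|\sum_{i\ne j}g(Y_i)\|_\Sigma=o_P(1)$. By (8), $t=Z_j$ with probability tending to one.

Regard $w$ as a vector in the last $p-1$ coordinates, and let $e^0$ be the unit vector in the direction $D^{-1/2}w$. For a constant $K\geq2$ to be chosen below, condition on the event
$$E_K=\{|Z_{j\perp}-Ke^0|\le1\}.$$
Its probability is positive and does not depend on $n$. Events of probability tending to one keep this property under the conditioning. Put $t'=(0,Z_{j\perp})=\rho e$, with $|e|=1$ and $\rho\ge K-1$.

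*The initial matrix.* Define
$$J=I+Z_{j\perp}Z_{j\perp}^\top,\qquad U_0=\operatorname{diag}(1,nJ),\qquad y_i=J^{-1/2}Y_{i\perp}.$$
Given $Z_{j\perp}$, the $y_i$ are independent, with second moment matrix $I$. By (16), $U_0^{-1/2}V_0U_0^{-1/2}$ is within distance $o_P(1)$ of

$$\begin{pmatrix}1-1/n&n^{-3/2}\sum y_i^\top/Y_{i1}\\ n^{-3/2}\sum y_i/Y_{i1}&n^{-2}\sum y_iy_i^\top/Y_{i1}^2\end{pmatrix},$$

with sums over $i\ne j$. By (15), the off-diagonal blocks are $o_P(1)$, and the trace of the lower block is bounded in probability, uniformly in $\rho$.

To bound the lower block from below, keep only the $p-1$ indices with the smallest $|Y_{i1}|$. Up to a rotation, $y_i$ has independent coordinates: $p-2$ standard normal ones, and one with law $N\big(-\rho(1+\rho^2)^{-1/2},(1+\rho^2)^{-1}\big)$. These laws form a weakly compact family for $0\le\rho\le\infty$. Under each of them, $p-1$ independent copies are almost surely linearly independent. So the smallest eigenvalue of the lower block is bounded away from zero in probability, uniformly in $\rho$.

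There is thus a constant $L$, *not depending on $K$*, such that

$$\liminf_nP\{d(V_0,U_0)\le L\mid E_K\}\ge1/2.\tag{17}$$

*The later steps.* Put $U_k=\Phi_{t'}^k(U_0)$. By (5) and monotonicity,
$$\Phi_t(U_0)\succeq c\,\Phi_0(\operatorname{diag}(1,nI))\succeq c\operatorname{diag}(1,\sqrt n\,I).$$
For the lower block in the last step, restrict the expectation to $|Z_1|\le n^{-1/2}$. Hence $U_0\preceq C\sqrt n\,\Phi_t(U_0)$. Also, $|t-t'|=O_P(n^{-1/2})$.

So Lemma 2(a) applies to $U_0$. By (7), $\kappa(U_1)\le C\sqrt n$, so Lemma 2(b) applies to $U_1$. Since $\Phi_{n,t}$ does not increase distances, we obtain

$$\sup_kd(V_k,U_k)\le d(V_0,U_0)+o_P(1).\tag{18}$$

By Lemma 1(b), every $U_k$ has the form (2), with $u_2/u_3\ge1+\rho^2/3$. By (7), $u_2/u_1\le Cn$ for all $k$. These bounds and (18) pass to the limit $k=\infty$.

*The eigenvectors.* Work on the event where the left side of (18) is at most $L+1$. Put $W=\Sigma^{1/2}U_k\Sigma^{1/2}$, and scale $\hat\Sigma_k$ so that $W\preceq\hat\Sigma_k\preceq e^{L+1}W$. Since $\gamma_nn\to0$, for large $n$ and all $k$ we have
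$$\gamma_n\delta_pu_2\le\lambda_2(W)\le\gamma_n\delta_2u_2 .$$

Let $x$ be a unit vector orthogonal to $e_1$ and $w$. Then $x_\perp^\top D^{1/2}e^0=0$, and so $|x_\perp^\top D^{1/2}e_\perp|\le\sqrt{\delta_2}/\rho$. It follows that $x^\top Wx\le4\gamma_n\delta_2u_2/\rho^2$. Therefore

$$(\hat v_k^\top x)^2\le\frac{x^\top\hat\Sigma_kx}{\lambda_2(\hat\Sigma_k)}\le\frac{4e^{L+1}\delta_2}{\delta_p(K-1)^2}.$$

In the direction $e_1$,

$$(\hat v_k^\top e_1)^2\le\lambda_2(\hat\Sigma_k)\,e_1^\top\hat\Sigma_k^{-1}e_1\le e^{L+1}\gamma_n\delta_2\,u_2/u_1\to0,$$

uniformly in $k$. Choose $K$ so large that the first bound is below $\varepsilon/2$. For large $n$, we then have $|\hat v_k^\top w|\ge1-\varepsilon$ for all $k$. By (17) and (18), the lower limit of the probability of this event is at least $P(E_K)/2$. □
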